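# Sparsity of the Pareto frontier in the deterministic information bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

The deterministic information bottleneck (dIB) clusters the values of an input $X$ in order to predict a label $Y$. A hard clustering $T$ should have low entropy $H(T)$ and high mutual information $I(Y;T)$, and the undominated clusterings form the *Pareto frontier*. When $X$ takes $n$ values, the frontier can contain all $e^{\Theta(n\log n)}$ clusterings. Tan, Tegmark and Chuang asked whether its size is nevertheless typically polynomial, and gave heuristic and numerical evidence that it is. We prove this, through three results: (1) a uniformly random joint distribution with $K$ labels has $O(K^2n^3\sqrt{\log n\log K})$ Pareto-optimal clusterings on average, and the same bound times $1/\sigma$ holds for every distribution with a nearly uniform input marginal after random label noise of strength $\sigma$; (2) the dependence on $\sigma$ is optimal up to logarithms, and some condition on the marginal is necessary; and (3) the frontier can be listed in expected polynomial time for binary labels and equally likely inputs, but not in general unless $\mathsf{NP}=\mathsf{RP}$. We also prove a polynomial bound for the trade-off between the $k$-means cost and an arbitrary second criterion.

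## 1 Introduction

The *information bottleneck* (Tishby et al., 1999) seeks a compressed representation $T$ of an input $X$ that remains informative about a label $Y$. Its *deterministic* variant, dIB (Strouse & Schwab, 2017), measures the size of the representation by its entropy. We consider hard clusterings, in which $T$ is a function of $X$. The best prediction available at a given level of compression is

$$F(r):=\max_T I(Y;T)\quad\text{s.t.}\quad H(T)\le r. \tag{1}$$

This is a step function, and its corners form the *Pareto frontier*.

Most algorithms replace Eq. (1) by the *dIB Lagrangian*,

$$\mathcal L^\beta(T):=I(Y;T)-\beta H(T), \tag{2}$$

whose maximizers lie on the concave envelope of $F$. Tan, Tegmark and Chuang (2022) found that much of the frontier lies below this envelope, including clusterings that are useful for model selection. They therefore proposed to map the whole frontier. As they pointed out, it was not known whether the frontier is even small enough to store. They asked whether it is *sparse*, meaning that its size is polynomial in the number $n$ of inputs.

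Sparsity cannot hold for every distribution. If $Y$ is a function of $X$, every hard clustering of $Y$ attains the bound $I(Y;T)\le H(T)$ (Kolchinsky et al., 2019, Appendix B). For $Y=X$, all clusterings are thus Pareto-optimal.

For typical distributions, Tan et al. gave two kinds of evidence. One was numerical, based on randomly generated joint distributions. The other was a theorem about the frontier of *independent* random points in the plane. That theorem does not apply to dIB, where super-exponentially many points are determined by a single $n\times K$ table. To our knowledge, no subexponential bound was known for the actual frontier of a random distribution, even with two labels.

We establish three results:

1. The frontier is sparse. For a uniformly random joint distribution with $K\ge2$ labels, its expected size is at most $n+6K^2n^3\sqrt{\log n\log K}$. More generally, let an adversary choose the distribution and then add random label noise of strength $\sigma$. The expected size is polynomial in $n$ and $K$, and linear in $1/\sigma$ and in $\sum_x 1/p(x)$.
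2. The dependence on $1/\sigma$ is optimal up to logarithmic factors, and the dependence on the marginal cannot be removed.
3. With the same dependence on the noise and the marginal, the exact frontier can be listed in expected time $3^n\,\mathrm{poly}(n,K)$. Polynomial time suffices for binary labels and equally likely inputs. For general $K$, polynomial time is impossible unless $\mathsf{NP}=\mathsf{RP}$.

In Appendix B, we prove sparsity for the trade-off between the $k$-means cost and any fixed second criterion. There the optimal dependence on the noise is $1/\sigma^2$, up to logarithms.

The closest rigorous work is in smoothed analysis (Spielman & Teng, 2004). Pareto frontiers have polynomial expected size when the objectives are linear with independently perturbed coefficients (Beier & Vöcking, 2004; Beier et al., 2007; Röglin & Teng, 2009; Moitra & O'Donnell, 2012), or polynomials with such coefficients (Brunsch & Röglin, 2015). Writing $I(Y;T)$ as a sum over clusters takes $2^n-1$ strongly dependent coefficients, so these results do not cover dIB. We borrow from Beier et al. the idea of varying one parameter and using the solutions that do not depend on it as a fixed reference. In other related work, Tegmark and Wu (2020) study the frontier for binary labels and continuous inputs, and Bruno and Vaccaro (2026) prove NP-hardness of the information bottleneck with stochastic encoders.

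Our results concern the exact frontier over hard clusterings. They do not bound the running time of the search heuristic of Tan et al., and we do not claim that the exponent of $n$ is optimal.

Section 2 fixes the model, and Section 3 proves the deterministic inequality on which the upper bound rests. Sections 4–6 treat the three results in turn. Appendix A proves three elementary inequalities used along the way.

## 2 Hard clusterings and random label noise

Let $X\in\{1,\dots,n\}$ and $Y\in\{1,\dots,K\}$, with $n,K\ge 2$. Logarithms are natural, and $\mathcal H$ is the binary entropy function. Write

$$w_x:=p(x)>0,\qquad q_x:=p(\cdot\mid x),\qquad W:=\sum_x 1/w_x.$$

For a uniform marginal, $W=n^2$. For a set $C$ of inputs, let $w_C:=\sum_{x\in C}w_x$, $p(C,y):=\sum_{x\in C}p(x,y)$ and $q_C(y):=p(C,y)/w_C$.

A clustering $T$ is a partition of the inputs into $|T|$ clusters. We use the same letter for the cluster that contains $X$, so that

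$$H(T)=-\sum_{C\in T}w_C\log w_C,\qquad I(Y;T)=H(Y)+\sum_{C\in T}\sum_y p(C,y)\log q_C(y). \tag{3}$$

We say that $S$ *weakly dominates* $T$ if $H(S)\le H(T)$ and $I(Y;S)\ge I(Y;T)$. It *dominates* $T$ if, in addition, one inequality is strict. Undominated clusterings are *Pareto-optimal*, and $N$ denotes their number.

Call $p$ *generic* if its entries are positive and no two clusterings have the same $I(Y;T)$. For generic $p$, we list the Pareto-optimal clusterings as $T_1,\dots,T_N$, with both entropy and information strictly increasing. Every clustering is weakly dominated by one on this list, so

$$I(Y;T_j)=\max\{I(Y;T):H(T)<H(T_{j+1})\}. \tag{4}$$

In our noise model, an adversary chooses $w$ and arbitrary label distributions $\bar q_x$. We then set

$$q_x=(1-\sigma)\bar q_x+\sigma U_x,\qquad 0<\sigma\le1. \tag{5}$$

The $U_x$ are independent random probability vectors, each with density at most $\phi$ relative to the uniform distribution on the simplex. Uniform noise has $\phi=1$.

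By a *uniformly random joint distribution* we mean a uniform point of the simplex of $n\times K$ tables, or equivalently a normalized table of independent exponential variables. This is the case $\sigma=\phi=1$ of Eq. (5), with $w$ drawn independently from $\mathrm{Dirichlet}(K,\dots,K)$.

## 3 The frontier under an exchange of label mass

Suppose that $p$ is generic. We say that step $j$ *joins* two inputs if they are in different clusters of $T_j$ and in the same cluster of $T_{j+1}$. A step that joins no pair must increase the number of clusters, so a long frontier needs many joins. Theorem A1 makes this precise:

$$N\le n+2\sum_{x<x'}\#\{j:\text{step }j\text{ joins }x\text{ and }x'\}. \tag{6}$$

For two clusters $C,C'$ and a label $y<K$, define

$$\delta_y(C,C'):=\log\frac{q_C(y)}{q_C(K)}-\log\frac{q_{C'}(y)}{q_{C'}(K)}.$$

Suppose that merging $C$ and $C'$ lowers the entropy by $\Delta H$ and the information by $\Delta I$. Theorem A2 shows that

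$$\Delta I\le\tfrac12\,\Delta H\,\max_{y<K}\delta_y(C,C')^2. \tag{7}$$

Now fix $x\ne x'$ and $y<K$. Let $J_{xx'y}(p)$ count the steps $j$ that join $x$ and $x'$ and for which $y$ maximizes $|\delta_y(C,C')|$, where $C\ni x$ and $C'\ni x'$ are the clusters of $T_j$. Put $J_{xx'y}(p)=0$ when $p$ is not generic. Every join in Eq. (6) is counted for at least one $y$.

The *exchange* $p^\theta$ is obtained by adding $\theta$ to $p(x,y)$ and $p(x',K)$, and subtracting $\theta$ from $p(x,K)$ and $p(x',y)$. Let $\Theta$ be the open interval on which all entries are positive, and write $I_\theta$ for information under $p^\theta$.

An exchange preserves both marginals, and hence every $H(T)$. If $T$ keeps $x$ and $x'$ together, then $I_\theta(Y;T)$ is constant as well. If $T$ separates them into $C$ and $C'$, then Eq. (3) gives

$$\frac{d}{d\theta}I_\theta(Y;T)=\log\frac{p^\theta(C,y)\,p^\theta(C',K)}{p^\theta(C,K)\,p^\theta(C',y)}=\delta_y(C,C'), \tag{8}$$

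with $\delta_y$ evaluated at $p^\theta$. This derivative is strictly increasing, so $I_\theta(Y;T)$ is strictly convex.

**Theorem 1.** *For every $p$ with positive entries,*

$$\int_\Theta J_{xx'y}(p^\theta)\,d\theta\le\sqrt{8\log n\log K}.$$

The idea is that a join can persist over a long range of $\theta$ only if the derivative in Eq. (8) is small. In that case Eq. (7) provides a merge that saves entropy at almost no cost in information. There is only $\log n$ entropy to save, which limits how often this can happen.

*Proof.* Consider only the clusterings that keep $x$ and $x'$ together. Let $\langle h_1,v_1\rangle,\dots,\langle h_m,v_m\rangle$ be the entropy–information pairs that are undominated within this class, ordered so that

$$0=h_1<\dots<h_m\le\log n,\qquad 0=v_1<\dots<v_m\le\log K.$$

These numbers do not depend on $\theta$. Neither does the function

$$M(t):=\max_{l<i}\frac{h_i-h_l}{t-v_l},\qquad t\in(v_{i-1},v_i). \tag{9}$$

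Suppose that step $j$ is counted by $J_{xx'y}(p^\theta)$. Then $T_{j+1}$ keeps the pair together and is Pareto-optimal, so it lies at $\langle h_i,v_i\rangle$ for some $i\ge2$. Different steps give different $i$. Let $A_i$ be the set of $\theta$ for which a counted step ends at $\langle h_i,v_i\rangle$. The integral in the theorem equals $\sum_i|A_i|$, where $|\cdot|$ is Lebesgue measure.

Fix $i$ with $A_i$ nonempty, and define the convex function

$$G_i(\theta):=\max\{I_\theta(Y;T):T\text{ separates }x\text{ and }x',\ H(T)<h_i\}.$$

Take $\theta\in A_i$, with corresponding step $j$, and put $t:=I_\theta(Y;T_j)$. By Eq. (4) and genericity,

$$t=G_i(\theta),\qquad v_{i-1}<t<v_i.$$

The function $G_i$ is differentiable almost everywhere. Where it is, its derivative equals that of any function attaining the maximum. Thus $G_i'(\theta)=\delta_y(C,C')$, where $C,C'$ are the clusters of $T_j$ containing $x,x'$.

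Merging $C$ and $C'$ produces a clustering that keeps the pair together. It is therefore weakly dominated by some $\langle h_l,v_l\rangle$:

$$h_l\le H(T_j)-\Delta H<h_i-\Delta H,\qquad v_l\ge t-\Delta I.$$

In particular $l<i$, so $v_l<t$. Since $y$ maximizes $|\delta_y|$, Eq. (7) gives

$$0<t-v_l\le\Delta I\le\tfrac12\,G_i'(\theta)^2\,(h_i-h_l).$$

It follows that

$$|G_i'(\theta)|\sqrt{M(G_i(\theta))/2}\ \ge\ 1\qquad\text{for almost every }\theta\in A_i.$$

A convex function on an open interval is locally Lipschitz and has at most two monotone branches. Integrating over $A_i$ and substituting $t=G_i(\theta)$ on each branch,

$$|A_i|\le2\int_{v_{i-1}}^{v_i}\sqrt{M(t)/2}\,dt.$$

Theorem A3 states that $\int_0^{v_m}\sqrt{M(t)}\,dt\le2\sqrt{h_mv_m}$. Summing over $i$ gives $\sum_i|A_i|\le\sqrt{8h_mv_m}$, as required. ∎

## 4 Result 1: The frontier has polynomial expected size

We now average Theorem 1 over the noise.

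**Theorem 2.** *In the model of Eq. (5), $p$ is almost surely generic, and*

$$\mathbb E[N]\le B:=n+\frac{6\phi^2(K-1)^2\,nW}{\sigma}\sqrt{\log n\log K}. \tag{10}$$

*For a uniformly random joint distribution,*

$$\mathbb E[N]\le n+6K^2n^3\sqrt{\log n\log K}. \tag{11}$$

*Proof.* Fix $x,x',y$, and condition on all rows other than $x$ and $x'$. Replacing $U_x,U_{x'}$ by uniform vectors costs a factor of at most $\phi^2$ in the expectation of any non-negative function. We may therefore compute with uniform vectors.

Condition also on the coordinates of $U_x,U_{x'}$ outside $\{y,K\}$. This fixes $\alpha:=U_x(y)+U_x(K)$ and $\alpha':=U_{x'}(y)+U_{x'}(K)$. The remaining randomness consists of

$$\xi:=\sigma w_xU_x(y),\qquad \xi':=\sigma w_{x'}U_{x'}(y).$$

These are independent and uniform on $[0,a]$ and $[0,a']$, where $a=\sigma w_x\alpha$ and $a'=\sigma w_{x'}\alpha'$. Moving along a line $\xi+\xi'=s$ is exactly an exchange.

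Given two distinct clusterings, choose $x,x'$ separated by exactly one of them. Along each line, one information is constant and the other is strictly convex, so they agree at no more than two points. By Fubini's theorem, ties have probability zero. All entries are almost surely positive, so $p$ is almost surely generic.

Now apply Theorem 1 to each line and integrate over $s\in[0,a+a']$. The conditional expectation of $J_{xx'y}$ is at most

$$\frac{a+a'}{aa'}\sqrt{8\log n\log K}=\frac1\sigma\Big(\frac1{w_x\alpha}+\frac1{w_{x'}\alpha'}\Big)\sqrt{8\log n\log K}.$$

For $K\ge3$ we have $\alpha\sim\mathrm{Beta}(2,K-2)$, and for $K=2$ we have $\alpha=1$. In both cases $\mathbb E[1/\alpha]=K-1$. Restoring the factor $\phi^2$,

$$\mathbb E[J_{xx'y}\mid\text{other rows}]\le\frac{\phi^2(K-1)}{\sigma}\Big(\frac1{w_x}+\frac1{w_{x'}}\Big)\sqrt{8\log n\log K}. \tag{12}$$

Sum over the $K-1$ labels and all pairs, using $\sum_{x<x'}(1/w_x+1/w_{x'})=(n-1)W$. Since $2\sqrt8<6$, Eq. (6) yields Eq. (10).

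For a uniformly random joint distribution, $w_x\sim\mathrm{Beta}(K,(n-1)K)$, so $\mathbb E[W]=n(nK-1)/(K-1)$. Averaging Eq. (10) over $w$ gives Eq. (11). ∎

By Markov's inequality, the frontier also has polynomial size with high probability. This answers the question of Tan et al.

## 5 Result 2: The dependence on the noise and the marginal is necessary

Kolchinsky et al. (2019) showed that the degeneracies of the bottleneck for deterministic labels persist approximately under small perturbations. Part (a) below uses this effect to produce a large frontier.

**Theorem 3.**

*(a) For every sufficiently small $\sigma$, there is an instance with $n=K=O(\log(1/\sigma))$ and $W\le2n^2$ in which, for every outcome of the noise,*

$$N=\Omega\Big(\frac{1}{\sigma\log^2(1/\sigma)}\Big).$$

*(b) For any choice of $n$, $K$, $\sigma$, $\bar q$ and noise densities, $\sup_w\mathbb E[N]\ge2^{n-1}$.*

*(c) For a uniformly random joint distribution with fixed $K$, $N=\Omega(n/\log^2n)$ with probability tending to one.*

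*Proof.* (a) Let $m$ be the largest integer with $4m2^m\mathcal H(\sigma)\le1$. For small $\sigma$ we have $m\ge3$, $m=O(\log(1/\sigma))$ and $2^m=\Omega(1/(\sigma\log^2(1/\sigma)))$.

Take $n=K=4m$, and let $\bar q_x$ be the point mass at $x$. For each $j=1,\dots,m$, give a pair of inputs the masses $(1\pm2^{-j})/n$. Give every other input mass $1/n$.

Choose one input from each pair to form a cluster, and put everything else in a second cluster. The $2^m$ possible masses of the first cluster are below $1/3$ and at least $2^{1-m}/n$ apart. Since $\mathcal H'\ge\log2$ on $(0,1/3]$, the resulting entropies $r_1<\dots<r_{2^m}$ are more than $2^{-m}/n\ge\mathcal H(\sigma)$ apart.

We have $\Pr(Y\ne X)\le\sigma$, so Fano's inequality gives $I(Y;T)\ge H(T)-\mathcal H(\sigma)$ whenever $|T|=2$. For $i\ge2$, the $i$-th clustering therefore has information greater than $r_{i-1}$. Because $I(Y;T)\le H(T)$, a Pareto-optimal clustering that weakly dominates it has entropy in $(r_{i-1},r_i]$. Counting also the one-cluster solution gives $N\ge2^m$.

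(b) Start from one input, for which $N=1$. Given a marginal on $n-1$ inputs, multiply it by $1-\eta$ and give the new input mass $\eta$. Let $\eta\to0$ along a sequence. Almost surely all these instances are generic, and the coordinates of each clustering converge to those of its restriction to the old inputs.

Let $T$ be Pareto-optimal for the old instance. Every other old clustering has strictly larger entropy or strictly smaller information. Hence, for small $\eta$, an extension of $T$ can be dominated only by another extension of $T$.

The extension that makes the new input a singleton refines all the others, so it has the largest information and strictly the largest entropy. It is Pareto-optimal, and so is the most informative extension of least entropy. Thus $N$ eventually at least doubles. Fatou's lemma and induction finish the proof.

(c) Given $T_{j+1}$, move an input from another cluster into a heaviest cluster. This strictly lowers the entropy. Using the old distributions $q_C$ as predictors shows that $H(Y\mid T)$ grows by at most

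$$\epsilon:=\max_x w_x\cdot\log\frac1{\min_{x,y}q_x(y)}.$$

By Eq. (4), $I(Y;T_{j+1})-I(Y;T_j)\le\epsilon$. The frontier runs from information $0$ to $I(X;Y)$, so $N\ge I(X;Y)/\epsilon$.

Union bounds give $\max_xw_x=O(\log n/n)$ and $\min_{x,y}q_x(y)\ge n^{-2}$ with probability tending to one. By the law of large numbers, $I(X;Y)$ converges in probability to $\log K-\mathbb E[H(U_1)]>0$, where $H(U_1)$ is the entropy of the probability vector $U_1$. ∎

For the instance in (a) with uniform noise, Eq. (10) is $\sigma^{-1}\,\mathrm{polylog}(1/\sigma)$. The exponent of $1/\sigma$ in Theorem 2 is therefore exact.

## 6 Result 3: When the frontier can be listed efficiently

Sparsity can be combined with dynamic programming over undominated partial solutions (Nemhauser & Ullmann, 1969). In the next theorem, arithmetic operations, logarithms and comparisons have unit cost.

**Theorem 4.** *In the model of Eq. (5), all Pareto-optimal clusterings can be listed in expected time $3^n\,\mathrm{poly}(n,K)\,B$. If $K=2$ and $w$ is uniform, expected time $\mathrm{poly}(n)\,\phi^2/\sigma$ suffices.*

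*Proof.* For a set $S$ of inputs, let $\mathcal P(S)$ be the set of Pareto-optimal clusterings of $p$ conditioned on $X\in S$. Let $\mathcal P(\emptyset)$ contain only the empty clustering.

Conditioning changes each sum over clusters in Eq. (3) by an increasing affine map. Hence, if $T\in\mathcal P(S)$ and $C\in T$, then $T\setminus\{C\}\in\mathcal P(S\setminus C)$. Otherwise, replacing that part would give a clustering that dominates $T$.

To compute $\mathcal P(S)$, try every $C\subseteq S$ containing the first element of $S$, and append $C$ to each member of $\mathcal P(S\setminus C)$. Then sort these candidates and discard the dominated ones.

There are at most $3^n$ pairs $(S,C)$. Conditioning only increases the input masses, so Theorem 2 gives $\mathbb E|\mathcal P(S\setminus C)|\le B$. Each candidate list has at most $n^n$ entries, so sorting costs a polynomial factor per candidate. This proves the first claim.

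Now let $K=2$ and let $w$ be uniform. As in binary quantizer design (Kurkoski & Yagi, 2014), we show that optimal clusters are intervals. Suppose that distinct clusters satisfy $q_C(1)\ge q_{C'}(1)$, while $q_x(1)<q_{x'}(1)$ for some $x\in C$ and $x'\in C'$. Swapping $x$ and $x'$ preserves the entropy and acts on the information like an exchange with $\theta>0$. By Eq. (8) and strict convexity, the information increases. So every Pareto-optimal clustering consists of intervals in the order of the values $q_x(1)$.

It therefore suffices to compute $\mathcal P(S_i)$ for the sets $S_i$ of the $i$ smallest inputs, trying each possible last interval. These sets are random, so Theorem 2 does not apply to them directly. However, when $x,x'\in S_i$, the set $S_i$ consists of $x$, $x'$ and the $i-2$ smallest of the other inputs. The latter set is determined by the other rows, so Eq. (12) applies to it. Summing as before gives $\mathbb E|\mathcal P(S_i)|\le B$, and $W=n^2$ completes the proof. ∎

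With many labels, the frontier remains hard to find even though it is small. Here we use the ordinary bit model, in which an algorithm may request the entries of $p$ to any precision and pays for the digits it reads.

**Theorem 5.** *Suppose that an algorithm lists the Pareto-optimal clusterings in expected time $\mathrm{poly}(n,K,1/\sigma)$ for every instance of Eq. (5) with uniform $w$ and uniform noise. Then $\mathsf{NP}=\mathsf{RP}$.*

*Proof.* It is NP-complete to decide whether the edges of a graph can be partitioned into triangles (Holyer, 1981). Given a graph with $n$ edges and $K\le2n$ non-isolated vertices, let $X$ be a uniform edge and $Y$ a uniform endpoint of $X$. Before noise is added,

$$\mathcal L^{2/5}(T)=H(Y)-\tfrac25\log n-\sum_{C\in T}\frac{|C|}{n}\Big(H(q_C)-\tfrac25\log|C|\Big). \tag{13}$$

To analyze the last bracket we use a mixture device from entropy proofs in extremal graph theory (Chao & Yu, 2024). Choose a uniform oriented edge $(Z,Z')$ of $C$. Let $Z''=Z$ with probability $1/3$, and $Z''=Z'$ otherwise. Both $Z$ and $Z''$ have distribution $q_C$, and

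$$H(Z,Z'')=\mathcal H(1/3)+\tfrac13H(q_C)+\tfrac23\log(2|C|).$$

Since $\mathcal H(1/3)=\log3-\frac23\log2$, rearranging gives

$$H(q_C)-\tfrac25\log|C|=\tfrac35\big(\log3+I(Z;Z'')\big).$$

If $C$ is a triangle, then $I(Z;Z'')=0$. Otherwise some vertex $z$ has $q_C(z)\notin\{0,1/3\}$. As $q_C(z)$ is a multiple of $1/(2|C|)$,

$$\big|\Pr(Z=Z''=z)-q_C(z)^2\big|=q_C(z)\,\big|\tfrac13-q_C(z)\big|\ge\frac1{12n^2}.$$

Pinsker's inequality then gives $I(Z;Z'')\ge1/(72n^4)$. By Eq. (13), a partition into triangles beats every clustering that is not such a partition by at least $1/(120n^5)$.

Now add uniform noise with $\sigma=n^{-6}$. We use Theorem 2 of Kolchinsky et al. (2019): if two joint distributions of $(T,Y)$ have the same marginal on $T$ and $\ell_1$ distance at most $\epsilon\le1/2$, their mutual informations differ by at most $2\epsilon\log(K^2/\epsilon)$. Taking $\epsilon=2\sigma$, every value of $\mathcal L^{2/5}$ moves by $O(n^{-6}\log n)$.

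For large $n$, the maximizer is thus still a partition into triangles whenever one exists. It is Pareto-optimal, so it appears in the algorithm's list.

We simulate the noise using spacings of uniform random numbers, drawing their bits on demand. We stop the algorithm at twice its expected time bound and accept if it has listed a partition into triangles. This procedure never accepts wrongly, and it accepts a positive instance with probability at least $1/2$. ∎

## 7 Conclusion

The dIB frontier can contain every clustering, but this behavior is fragile. Random label noise reduces its expected size to a polynomial, provided that no input is extremely rare. This proves the sparsity observed by Tan, Tegmark and Chuang for every number of labels, with the optimal dependence on the noise up to logarithms.

Two questions remain. For a uniformly random distribution with a fixed number of labels, our bounds place the growth exponent of the frontier between $1$ and $3$, without determining it. We also do not know whether the frontier of such a distribution can be listed in expected polynomial time, since Theorem 5 relies on an adversarial base distribution.

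## References

- R. Beier, H. Röglin and B. Vöcking. The smoothed number of Pareto optimal solutions in bicriteria integer optimization. *IPCO*, 2007.
- R. Beier and B. Vöcking. Random knapsack in expected polynomial time. *J. Comput. Syst. Sci.*, 2004.
- R. Bruno and U. Vaccaro. The information bottleneck and the privacy funnel are NP-hard. arXiv:2610.22272, 2026.
- T. Brunsch and H. Röglin. Improved smoothed analysis of multiobjective optimization. *J. ACM*, 2015.
- T.-W. Chao and H.-H. H. Yu. When entropy meets Turán: new proofs and a hypergraph Turán theorem. Preprint, 2024.
- R. Hakim, A.-A. Stoica, C. H. Papadimitriou and M. Yannakakis. The fairness-quality trade-off in clustering. *NeurIPS*, 2024.
- I. Holyer. The NP-completeness of some edge-partition problems. *SIAM J. Comput.*, 1981.
- A. Kolchinsky, B. D. Tracey and S. Van Kuyk. Caveats for information bottleneck in deterministic scenarios. *ICLR*, 2019.
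- B. M. Kurkoski and H. Yagi. Quantization of binary-input discrete memoryless channels. *IEEE Trans. Inf. Theory*, 2014.
- A. Moitra and R. O'Donnell. Pareto optimal solutions for smoothed analysts. *SIAM J. Comput.*, 2012.
- G. L. Nemhauser and Z. Ullmann. Discrete dynamic programming and capital allocation. *Management Science*, 1969.
- H. Röglin and S.-H. Teng. Smoothed analysis of multiobjective optimization. *FOCS*, 2009.
- D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms. *J. ACM*, 2004.
- D. Strouse and D. J. Schwab. The deterministic information bottleneck. *Neural Computation*, 2017.
- A. K. Tan, M. Tegmark and I. L. Chuang. Pareto-optimal clustering with the primal deterministic information bottleneck. *Entropy*, 2022. arXiv:2204.02489.
- M. Tegmark and T. Wu. Pareto-optimal data compression for binary classification tasks. *Entropy*, 2020.
- N. Tishby, F. C. Pereira and W. Bialek. The information bottleneck method. *Allerton Conference*, 1999.

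## Appendix A: Three inequalities

The first theorem gives Eq. (6), since each summand below is at most $2$. Appendix B uses the weighted form.

**Theorem A1.** *Let $T_1,\dots,T_N$ be distinct partitions of $n$ elements. Let $D_j$ be the sum of $1/|C|+1/|C'|$ over the pairs joined at step $j$, where $C,C'$ are the clusters of $T_j$ containing the two elements. Then $N\le n+\sum_jD_j$.*

*Proof.* Call a cluster of $T_j$ *broken* if it contains no cluster of $T_{j+1}$, and let $b$ be the number of broken clusters. Every element of a broken cluster $C$ is joined to an element outside $C$, and so contributes at least $1/|C|$ to $D_j$. Hence $D_j\ge b$.

Inside each unbroken cluster, choose one cluster of $T_{j+1}$. The chosen clusters cannot be all of $T_{j+1}$, because they would then cover every element and force $T_{j+1}=T_j$. Therefore $|T_{j+1}|\ge|T_j|-b+1$, which gives

$$1\le|T_{j+1}|-|T_j|+D_j.$$

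Sum over $j$ and use $|T_N|-|T_1|\le n-1$. ∎

**Theorem A2.** *If $p$ has positive entries, merging any two clusters satisfies Eq. (7).*

*Proof.* Assume that $w_C\le w_{C'}$, and let $\delta:=\max_{y<K}|\delta_y(C,C')|$. By concavity, $\mathcal H(u)\ge2u\log2\ge u$ on $[0,1/2]$. Thus

$$\Delta H=(w_C+w_{C'})\,\mathcal H\Big(\frac{w_C}{w_C+w_{C'}}\Big)\ge w_C.$$

The information lost is

$$\Delta I=\min_r\big[w_CD_{\rm KL}(q_C\Vert r)+w_{C'}D_{\rm KL}(q_{C'}\Vert r)\big]\le w_CD_{\rm KL}(q_C\Vert q_{C'}),$$

where the minimum over distributions $r$ is attained at $q_{C\cup C'}$.

The function $\ell:=\log(q_C/q_{C'})$ takes values in an interval of length $2\delta$. Under $q_C$ we have $\mathbb E[e^{-\ell}]=1$, so Hoeffding's lemma gives

$$D_{\rm KL}(q_C\Vert q_{C'})=\mathbb E[\ell]=\log\mathbb E\big[e^{-(\ell-\mathbb E\ell)}\big]\le\frac{(2\delta)^2}8=\frac{\delta^2}2.$$

Combining the three displays proves the claim. ∎

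The last inequality is a form of the one-sided Hardy–Littlewood maximal inequality. We include a direct proof.

**Theorem A3.** *The function $M$ of Eq. (9) satisfies $\int_0^{v_m}\sqrt{M(t)}\,dt\le2\sqrt{h_mv_m}$.*

*Proof.* For $\lambda>0$, define

$$\Psi(t):=\min_l\big[h_l+\lambda\max(t-v_l,0)\big].$$

On $[0,v_m]$, this function is continuous, piecewise linear and non-decreasing, with values in $[0,h_m]$.

Suppose that $t\in(v_{i-1},v_i)$ and $M(t)>\lambda$. Then some term with $l<i$ is smaller than $h_i$, while every term with $l\ge i$ is at least $h_i$. So $\Psi$ has slope $\lambda$ near $t$. It follows that $|\{M>\lambda\}|\le h_m/\lambda$, and hence

$$\int_0^{v_m}\sqrt{M(t)}\,dt=\int_0^\infty|\{M>s^2\}|\,ds\le\int_0^\infty\min\Big(v_m,\frac{h_m}{s^2}\Big)ds=2\sqrt{h_mv_m}.\qquad∎$$

## Appendix B: $k$-means with an arbitrary second criterion

Geometric clustering is often traded off against another criterion, such as fairness (Hakim et al., 2024). An arbitrary criterion need not reward merging, so Eq. (7) has no analogue. We show that a two-dimensional exchange can take its place.

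Let $u_x=\bar u_x+\sigma g_x\in\mathbb R^d$, where $d\ge2$, $\|\bar u_x\|\le1$, and the $g_x$ are independent standard Gaussian vectors. Fix any family of allowed clusterings and any real cost $c(T)$, both independent of the noise. Let $N$ count the allowed clusterings that are Pareto-optimal for minimizing both $c(T)$ and the sum of squared distances to the cluster means.

**Theorem B1.** *We have $\mathbb E[N]\le n+\frac12n^3(d+\sigma^{-2})$. The exponent of $1/\sigma$ cannot be reduced in any bound that is polynomial in $n$, even for $d=2$.*

*Proof.* The $k$-means cost equals $\sum_x\|u_x\|^2-V(T)$, where

$$V(T):=\sum_{C\in T}\frac1{|C|}\Big\|\sum_{x\in C}u_x\Big\|^2.$$

Thus $V$ plays the role of information, and $0\le V\le\sum_x\|u_x\|^2$.

Fix $x,x'$, and let $\theta\in\mathbb R^2$ be the first two coordinates of $(u_x-u_{x'})/2$. Condition on the remaining coordinates of this difference, on $u_x+u_{x'}$, and on all other points. The conditional density of $\theta$ is at most $1/(\pi\sigma^2)$.

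If $T$ keeps the pair together, $V(T)$ does not depend on $\theta$. If it separates the pair into $C$ and $C'$, then

$$V(T)=\mu_T\|\theta-\theta_T\|^2+b_T,\qquad\mu_T=\frac1{|C|}+\frac1{|C'|},$$

for some $\theta_T,b_T$ that do not depend on $\theta$. As in Theorem 2, ties in $V$ have probability zero, and we discard them.

Among the allowed clusterings that keep the pair together, let $\langle c_i,v_i\rangle$, $i=1,\dots,m$, be the undominated points in increasing order. Put $v_0:=0$. (If there are no such clusterings, the pair is never joined.) For a separating $T$, let $A_{i,T}$ be the set of $\theta$ at which $T$ immediately precedes $\langle c_i,v_i\rangle$ on the full frontier. On this set, $T$ maximizes $V$ among allowed clusterings of cost below $c_i$, and $V(T)\in[v_{i-1},v_i]$.

Parameterize $A_{i,T}\setminus\{\theta_T\}$ by $t=V(T)$ and the direction $\psi$ of $\theta-\theta_T$. In these coordinates, $\mu_T\,d\theta=\frac12\,dt\,d\psi$.

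For fixed $i$, the images of these sets for different $T$ are disjoint. Indeed, suppose that $\theta\in A_{i,T}$ and $\theta'\in A_{i,T'}$ have the same $(t,\psi)$. By the maximizing property, both points lie in both of the disks $\{V(T)\le t\}$ and $\{V(T')\le t\}$. But $\theta$ is the unique extreme point of the first disk in direction $\psi$, and $\theta'$ is that of the second. Hence $\theta=\theta'$, and so $T=T'$. It follows that

$$\sum_i\sum_T\mu_T|A_{i,T}|\le\sum_i\pi(v_i-v_{i-1})=\pi v_m.$$

The expected contribution of this pair to $\sum_jD_j$ is therefore at most $\mathbb E[v_m]/\sigma^2\le n(1+d\sigma^2)/\sigma^2$. Summing over pairs and applying Theorem A1 proves the upper bound.

For the lower bound, take $s$ pairs of points in the plane. Before noise, pair $j$ is centered at the origin and has length $L_j=\rho^{\,j-s}$, where $\rho=\sqrt2(1+1/s)$. Thus $2^{-s/2}/e\le L_j\le1$. Allow each pair to be either one cluster or two singletons, and charge $2^j$ for splitting pair $j$.

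Set $\sigma^2=2^{-s}/(600s^3)$. By Markov's inequality and a union bound, the probability that some length changes by more than $L_j/(3s)$ is at most $36e^2s^32^s\sigma^2<1/2$.

Outside this event, each squared length is at least twice the preceding one. Splitting a pair increases $V$ by half its squared length, so $V$ is strictly increasing in the cost. All $2^s=\sigma^{-2}/(600s^3)$ allowed clusterings are then Pareto-optimal, while $n=2s=O(\log(1/\sigma))$. ∎
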